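# Asymptotically Sharp Minimum Speed for Trajectory Tracking of Rudder-Steered Marine Vessels

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how slowly a rudder-steered vessel can track a trajectory under unmatched disturbances without moving astern. The thrust is bounded and reversible, the yaw moment is limited by a multiple of the squared surge speed, and the nonlinear sway–yaw dynamics are linearly damped at rest. For small along-track and cross-track tolerances in a specified range, and for slow references, a closed-form threshold speed is derived whose relative error tends to zero. Above it, a controller made of thrust pulses and hard-over rudder commands holds the tolerances with strictly positive surge speed, using noisy samples of the pose. Below it, no causal controller can hold them, even ultimately, while the velocities and the heading error remain small. The threshold is proportional to the disturbance level, whereas sailing at steady speed requires its square root. For equal tolerances $\varepsilon$, the threshold scales as $\varepsilon^{-1}$, $\varepsilon^{-3/4}$ or $\varepsilon^{-1/2}$, according to whether the low-speed steering response has an unstable zero, no zero, or a stable zero.

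## I. Introduction

A conventional ship controls its position and heading with one propeller and one rudder. Tracking controllers for such vessels fall into two groups. Those in the first track all states of a feasible reference [2]–[4]. Those in the second track the position of a selected point [5], [6]. Both groups treat the surge force and the yaw moment as independent inputs. This is also the case in designs with bounded feedback [7] and in recent work on polar-coordinate stabilization [8].

A rudder, however, produces a moment proportional to the squared speed of the flow [9]. Li [1] cites this fact as the practical reason for keeping the surge speed positive. The guarantee given there requires the reference speed to exceed a threshold $u_m$, and the simulations show that the proposed condition on $u_m$ is not necessary. The rudder limit itself is not part of that model. This leaves open what the true threshold is, and whether it belongs to the controller or to the vessel.

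A related question concerns the sideways lift of the rudder, which can make the vessel non-minimum phase [10], [11]. Unstable zero dynamics are known to limit the integral-square tracking error [12]. To the author's knowledge, no earlier result gives matching necessary and sufficient speeds for a vessel whose steering authority vanishes at rest.

This paper answers both questions in the regime of small tolerances and low speeds specified in (7) below. Its contributions are as follows.

- An explicit threshold $u_m$ is given in terms of the actuator limits, the damping, the rudder lift, the disturbance bounds and the two tolerances. For any fixed $\delta\in(0,1)$, tracking is achieved at reference speeds above $(1+\delta)u_m$ (Theorem 1).
- Below $(1-\delta)u_m$, no causal controller keeps the vessel within the tolerances while it stays near rest and near the reference heading. This holds even if the controller knows the model, the state and the present disturbance (Theorem 2).
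- For weak disturbances the threshold lies far below the speed needed for steady steering. Its dependence on the tolerance follows one of three power laws, selected by the sign of the rudder's sideways effect (Corollary 1).

Several ingredients are borrowed. Steering with short bursts of thrust resembles the ship handler's "kick ahead" [13], although no propeller slipstream is used here, and it is in the spirit of vibrational control [14]. Shifting the pose by velocity divided by damping is also the device behind the zero-sideslip point of [8]. The pivot and look-ahead points follow [15] and [6]. Worst-case tracking as a pursuit game, and its analysis by barrier curves, come from [16], [17].

Section II states the problem and defines the threshold. Section III reduces the vessel model to a planar steering model. Sections IV and V prove sufficiency and necessity. Section VI evaluates the formula for an example, and Section VII concludes.

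## II. Problem Statement

### A. Vessel Model

The vessel has position $p=x+iy$, heading $\psi$ and body velocity $\boldsymbol\nu=[u,v,r]^T$. Following [1], [18],

$$
\begin{aligned}
&\dot p=(u+iv)e^{i\psi},\qquad \dot\psi=r,\qquad \dot u=f_u(\boldsymbol\nu)+b_u\tau_u+d_u,\\
&\dot v=f_v(\boldsymbol\nu)+\epsilon_r\tau_r+d_v,\qquad \dot r=f_r(\boldsymbol\nu)+b_r\tau_r+d_r .
\end{aligned}\tag{1}
$$

For constants $a_+,a_-,K>0$, the inputs are limited by

$$
-a_-\le b_u\tau_u\le a_+,\qquad |\tau_r|\le Ku^2 .\tag{2}
$$

Write $\boldsymbol w=[v,r]^T$.

*Assumption 1.* The functions $f_u,f_v,f_r$ are locally Lipschitz, $f_u(0)=0$, and near rest

$$
[f_v,f_r]^T=-\boldsymbol D\boldsymbol w+O(|\boldsymbol\nu||\boldsymbol w|),
$$

where $-\boldsymbol D$ is Hurwitz. Moreover,

$$
\boldsymbol D^{-1}[\epsilon_r,b_r]^T=g\,[-L,1]^T\quad\text{with } g>0 .\tag{3}
$$

Coriolis terms and quadratic or cubic damping are allowed. The length $L$ defined by (3) is the distance ahead of $p$ of the point about which the rudder turns the hull at low speed. If $\boldsymbol D$ is diagonal, then $L>0$ for a stern rudder ($\epsilon_r<0$), and $L=0$ without lift.

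A quadratic Lyapunov function for $-\boldsymbol D$ provides a norm $\|\cdot\|$ and constants $\lambda_0,C_0,c_0>0$ such that

$$
\tfrac{d}{dt}\|\boldsymbol w\|\le-\lambda_0\|\boldsymbol w\|+C_0\left(u^2+|d_v|+|d_r|\right)\quad\text{if }|\boldsymbol\nu|\le c_0 .\tag{4}
$$

Fix $c_0\le1/2$ so small that also $2C_0c_0|\boldsymbol w|\le\lambda_0\|\boldsymbol w\|/2$. It depends only on the vessel.

### B. Tracking Errors

The reference satisfies $\dot p_d=u_{ld}e^{i\psi_{ld}}$ and $\dot\psi_{ld}=\omega$. Define the along-track, cross-track and heading errors by $s+iz=(p-p_d)e^{-i\psi_{ld}}$ and $\theta=\psi-\psi_{ld}$ (mod $2\pi$). Then

$$
\begin{aligned}
\dot s&=u\cos\theta-v\sin\theta-u_{ld}+\omega z,\\
\dot z&=u\sin\theta+v\cos\theta-\omega s,\qquad \dot\theta=r-\omega .
\end{aligned}\tag{5}
$$

The lateral disturbances are measured by the drift velocities they would cause at rest, $[v_0,r_0]^T=\boldsymbol D^{-1}[d_v,d_r]^T$.

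*Assumption 2.* The disturbances and the reference inputs are arbitrary measurable functions with

$$
|v_0|\le\bar v,\qquad |r_0|\le\bar r_1,\qquad |\omega|\le\bar r_2,\qquad u_{ld}\ge U>0,
$$

where $\bar v>0$ and $\bar r_1,\bar r_2\ge0$.

Put $\bar r=\bar r_1+\bar r_2$. For diagonal $\boldsymbol D$, the first two bounds are the componentwise bounds on $d_v,d_r$ used in [1]. The case $\bar r_2=0$ gives straight references.

### C. Problem Formulation

Given tolerances $\varepsilon,\zeta>0$, the objective is to maintain

$$
u\ge0,\qquad |s|\le\varepsilon,\qquad |z|\le\zeta .\tag{6}
$$

Fix the units, a constant $M\ge1$ and a relative margin $\delta\in(0,1)$. The regime considered is

$$
\varepsilon\le\varepsilon_0,\qquad \varepsilon/M\le\zeta\le M\sqrt\varepsilon,\qquad U\le u_{ld}\le\varepsilon_0\sqrt\varepsilon,\qquad |d_u|\le\varepsilon_0,\tag{7}
$$

with $\varepsilon_0$ sufficiently small. From now on, constants in $O(\cdot)$ depend only on the vessel, $M$ and $\delta$. The symbol $o(1)$ denotes a quantity that tends to zero with $\varepsilon_0$, uniformly in time and in all other data.

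Define

$$
a=\frac{a_+a_-}{a_++a_-},\qquad k=\frac43\,gK\sqrt a,\qquad \kappa_\varepsilon=k\sqrt\varepsilon .\tag{8}
$$

It will turn out that $\kappa_\varepsilon$ is the largest mean turning per unit distance compatible with $|s|\le\varepsilon$. For real $V$ and $R<\kappa$, and with $x_+=\max\{x,0\}$, let

$$
F(V,R,\kappa)=
\begin{cases}
\dfrac{(V+LR)_+^2}{\kappa-R}+L\,(V+LR)_+, & L\ge0,\\[3mm]
\dfrac{\big(V-|L|(\kappa-R)/2\big)_+^2}{\kappa-R}, & L<0 .
\end{cases}\tag{9}
$$

*Definition 1.* The threshold speed $u_m$ is the unique solution $u_m>\bar r/\kappa_\varepsilon$ of $F(\bar v/u_m,\bar r/u_m,\kappa_\varepsilon)=\zeta$. Equivalently,

$$
\begin{aligned}
\zeta u_m(\kappa_\varepsilon u_m-\bar r)&=(\bar v+L\bar r)(\bar v+L\kappa_\varepsilon u_m), && L\ge0,\\
\sqrt{\zeta u_m(\kappa_\varepsilon u_m-\bar r)}&=\bar v-\tfrac12|L|(\kappa_\varepsilon u_m-\bar r), && L<0 .
\end{aligned}\tag{10}
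$$

The solution exists and is unique because $F(\bar v/U,\bar r/U,\kappa_\varepsilon)$ decreases from $\infty$ to $0$ on $U>\bar r/\kappa_\varepsilon$, strictly while it is positive. Multiplying $(\bar v,\bar r)$ by a positive constant multiplies $u_m$ by the same constant.

*Proposition 1.* The function $F$ is nondecreasing in $V$ and $R$, nonincreasing in $\kappa$, and positively homogeneous of degree one. Define $\Xi>0$ by $F(\Xi,0,\kappa_\varepsilon)=\zeta$, and let $c_1=1/(2M(1+L^2))$. Under (7):

(a) $\varepsilon=O(\Xi)$ and $\Xi=O(\sqrt\varepsilon)$. If $L<0$, then $\Xi\ge|L|\kappa_\varepsilon/2$.

(b) If $V,R\ge0$ and $F(V,R,\kappa_\varepsilon)\le\zeta$, then $V+|L|R\le2\Xi$.

(c) For every $h\ge0$,

$$
F(V+h\Xi,\;R+hc_1\varepsilon,\;\kappa+2h\kappa_\varepsilon)\le F(V,R,\kappa)+2h\zeta .\tag{11}
$$

*Proof.* Monotonicity and homogeneity are read from (9). For $L\ge0$ one has $\Xi^2/\kappa_\varepsilon+L\Xi=\zeta$, and $F(V,R,\kappa_\varepsilon)\ge F(V+LR,0,\kappa_\varepsilon)$ when $R\ge0$. For $L<0$ one has $\Xi=\sqrt{\zeta\kappa_\varepsilon}+|L|\kappa_\varepsilon/2$, and the hypothesis of (b) gives $V\le\sqrt{\zeta\kappa_\varepsilon}+|L|(\kappa_\varepsilon-R)/2$. These facts yield (a) and (b).

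Since $x_+^2/y$ is convex for $y>0$, the function $F$ is convex, and hence subadditive. Also $F(0,c_1\varepsilon,\kappa_\varepsilon)\le\zeta$ for small $\varepsilon_0$. Adding $h(\Xi,0,\kappa_\varepsilon)$ and $h(0,c_1\varepsilon,\kappa_\varepsilon)$ to $(V,R,\kappa)$ gives (11). $\square$

## III. Reduced Steering Model

Let a prime denote differentiation with respect to the reference arc length $\sigma=\int u_{ld}\,dt$. The reduced model is

$$
Z'=\Theta-L\rho+q_1,\qquad \Theta'=\rho+q_2,\tag{12}
$$

with input $\rho$ and disturbances $q_1,q_2$. The pivot coordinate $P=Z+L\Theta$ satisfies

$$
P'=\Theta+q_1+Lq_2 .\tag{13}
$$

*Remark 1.* For $L\ne0$, the zero dynamics of the output $Z$ are $\Theta'=\Theta/L$. They are unstable exactly when $L>0$.

The next lemma shows that (12) describes the vessel whatever controller is used. For a time interval, write $\ell=\int u_{ld}\,dt$ and $X=\int u\,dt$, and let $\Delta$ denote an increment over that interval.

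*Lemma 1.* Assume (7) and $\bar v+\bar r=O(U\sqrt\varepsilon)$. Consider a motion on a time interval starting at $t_0$. Suppose that (6) holds, $|\boldsymbol\nu|+|\theta|\le c_0$, $u=O(\sqrt\varepsilon)$, and $\boldsymbol w(t_0)=O(\varepsilon)$.

(a) On every subinterval, $X=O(\ell+\varepsilon)$ and $\int|\boldsymbol w|\,dt=O(\sqrt\varepsilon\,\ell+\varepsilon)$. Also

$$
\|\boldsymbol w(t)\|\le e^{-\lambda_0(t-t_0)}\|\boldsymbol w(t_0)\|+o(\varepsilon).
$$

(b) Suppose further that $\boldsymbol w(t_0)=o(\varepsilon)$ and $\theta=O(\sqrt\varepsilon)$. Then on every subinterval

$$
\Delta s=X-\ell+O(\varepsilon\ell+\varepsilon^{3/2}).\tag{14}
$$

Divide the motion into blocks of equal reference arc length $\ell_*\in[\varepsilon,\varepsilon^{3/4}]$. Over the complete blocks there is a continuous, blockwise linear solution of (12) such that, on each block,

$$
\rho=\frac g{\ell_*}\!\int\!\tau_r\,dt,\qquad
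q_1=\frac1{\ell_*}\!\int\! v_0\,dt+o(\varepsilon),\qquad
q_2=\frac1{\ell_*}\!\int\!(r_0-\omega)\,dt+o(\varepsilon).\tag{15}
$$

Throughout each block, $(z,\theta)$ and $(Z,\Theta)$ differ by $o(\varepsilon)$ from the value of $(Z,\Theta)$ at its start. The same holds for $(z,\theta)$ on an incomplete last block.

*Proof.* By hypothesis, $|d_v|+|d_r|+|\omega|=O(\sqrt\varepsilon\,u_{ld})=o(\varepsilon)$. Hence (4) gives $\boldsymbol w=O(\varepsilon)$. On a subinterval starting at $t_1$, it also gives

$$
\int|\boldsymbol w|\,dt=O\big(|\boldsymbol w(t_1)|+\sqrt\varepsilon\,(X+\ell)\big).\tag{16}
$$

Integrating the first equation of (5) yields $X/2\le2\varepsilon+2\ell+\int|\boldsymbol w|\,dt$. Together with (16), this proves the first two estimates in (a). On a time interval of length at most one, it follows that $X=o(\sqrt\varepsilon)$, so $\int u^2dt=o(\varepsilon)$. Inserting this into (4) proves the third.

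Under the hypotheses of (b), $\boldsymbol w=o(\varepsilon)$ throughout, and (14) follows from (5) and (a). Introduce

$$
\begin{bmatrix}\tilde Z\\ \tilde\Theta\end{bmatrix}
=\begin{bmatrix}z-s\theta\\ \theta\end{bmatrix}+\boldsymbol D^{-1}\boldsymbol w ,\tag{17}
$$

which differs from $[z,\theta]^T$ by $o(\varepsilon)$. By (5),

$$
\tfrac d{dt}(z-s\theta)=v+u_{ld}\theta+O\big(u|\theta|^3+\theta^2|v|+|\theta\omega z|+|sr|\big).
$$

Using (1) and (3), one obtains

$$
\dot{\tilde Z}=u_{ld}\tilde\Theta-Lg\tau_r+v_0+e_1,\qquad
\dot{\tilde\Theta}=g\tau_r+r_0-\omega+e_2,\tag{18}
$$

where $|e_1|+|e_2|\le o(\varepsilon)(u+u_{ld})+O(\varepsilon)|\boldsymbol w|$. By (16), the integral of $|e_1|+|e_2|$ over a block is $o(\varepsilon)\ell_*$.

Since $\int|\tau_r|\,dt=O(\sqrt\varepsilon\,\ell_*)$, both variables in (18) change by $O(\sqrt\varepsilon\,\ell_*)=o(\varepsilon)$ within a block. Let $(Z,\Theta)$ interpolate their values at the block ends linearly in $\sigma$. Integrating (18) over each block gives (12) with (15). $\square$

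## IV. Pulse-Based Tracking Controller

### A. Kinematic Tracking

The steering law is a relay on the cross-track error of a look-ahead point. It may act arbitrarily in a small dead zone, which will absorb sampling and noise.

*Lemma 2.* Let $0<\beta<V$, $0\le R<\kappa$, and $\zeta_c>0$ with $F(V,R,\kappa)\le\zeta_c$. Put

$$
W=V+|L|R,\qquad \Lambda=\zeta_c/W,\qquad \mu=\Lambda-L,\qquad H=Z+\Lambda\Theta .
$$

Let $0<\iota<\mu\beta^2/(4W)$ if $L\ge0$, and $0<\iota<|L|\beta/2$ if $L<0$. Suppose that a solution of (12) satisfies

$$
|q_1|\le V-\beta,\qquad |q_2|\le R,\qquad \rho\operatorname{sgn}H\le-\kappa\ \text{ whenever }|H|>\iota ,
$$

and starts with $|H|\le\iota$ and $|P|<\mu W-\iota$. Then $|\Theta|\le W$ and $|Z|\le\zeta_c+\iota$ throughout.

*Proof.* Let $Q=Z+L_+\Theta$ and $\Lambda_1=\Lambda-L_+$, so that $H=P+\mu\Theta=Q+\Lambda_1\Theta$. Set

$$
(m,\alpha)=(W,\;W/\mu)\ \text{ if }L\ge0,\qquad (m,\alpha)=(V-|L|\kappa,\;\kappa-R)\ \text{ if }L<0 .
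$$

In both cases $m\le W$. The inequality $F\le\zeta_c$ gives $\mu>0$, $\alpha\le\kappa-R$ and $(W+m)_+^2\le4\alpha\Lambda_1W$.

Call a maximal interval on which $H>\iota$ an excursion. The case $H<-\iota$ is symmetric. On an excursion, $\Theta'\le-\alpha$ and $Q'\le\Theta+m$. Therefore

$$
G=Q+\frac{(\Theta+m)_+^2}{2\alpha}
$$

is nonincreasing there.

Consider the solution up to the first point at which $|P|=\mu W-\iota$. On this range, $|H|\le\iota$ implies $|\Theta|\le W$. Thus an excursion begins with $|\Theta|\le W$ and

$$
G=\iota-\Lambda_1\Theta+\frac{(\Theta+m)_+^2}{2\alpha}.
$$

This expression is convex in $\Theta$. Evaluating it at $\Theta=\pm W$ shows that

$$
G\le\Lambda_1W+\iota\quad\text{throughout the excursion.}\tag{19}
$$

Suppose that this first point exists, say with $P=\mu W-\iota$. By (13), $P'\le\Theta+W-\beta$, so $\Theta\ge-W+\beta$ at that point. Then $H\ge\mu\beta-\iota>\iota$, and (19) applies. It gives

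$$
P\le\mu W+\iota-\frac{\mu\beta^2}{2W}\ \text{ if }L\ge0,\qquad
P\le\mu W+\iota-|L|\beta\ \text{ if }L<0 .
$$

Both bounds are smaller than $\mu W-\iota$, a contradiction. Hence $|P|<\mu W-\iota$ always.

Where $|H|\le\iota$, both conclusions are now immediate. On an excursion, $\Theta$ decreases from a value at most $W$, and $\Theta=(H-P)/\mu>-W$. Finally, $Z=H-\Lambda\Theta\ge-\zeta_c$, and $Z=Q-L_+\Theta\le\zeta_c+\iota$ by (19). $\square$

### B. Dynamic Tracking

Let $\gamma=\delta/8$ and $\lambda=(1-\gamma)\varepsilon$. The design parameters are

$$
\begin{aligned}
&V_c=\bar v/U+\gamma\Xi,\qquad R_c=\bar r/U+\gamma c_1\varepsilon,\qquad W_c=V_c+|L|R_c,\\
&\kappa_c=(1-2\gamma)\kappa_\varepsilon,\qquad \zeta_c=(1-\gamma)\zeta,\qquad \Lambda=\zeta_c/W_c .
\end{aligned}
$$

The controller works in cycles, during each of which the reference travels the distance $2\lambda$. At the start $t_n$ of cycle $n$, it takes measurements $\hat s_n,\hat z_n,\hat\theta_n$ of the three errors.

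At the midpoint of the cycle, measured in $\sigma$, it begins a triangular speed pulse $\hat u(t)$. The pulse has slopes $(1-\gamma)a_+$ and $-(1-\gamma)a_-$, and area $2\lambda-\hat s_n$. Outside the pulses, $\hat u=0$. The control law is

$$
\begin{aligned}
b_u\tau_u&=\dot{\hat u}-\gamma a\,\operatorname{sat}\!\Big(\frac{u-\hat u}{\varepsilon U}-2\Big),\\
\tau_r&=-Ku^2\operatorname{sgn}\big(\hat z_n+\Lambda\hat\theta_n\big),
\end{aligned}\tag{20}
$$

where $\operatorname{sat}$ clips to $[-1,1]$ and $\operatorname{sgn}0=1$. Since $a\le\min\{a_+,a_-\}$, this law respects (2).

*Theorem 1.* Under Assumptions 1 and 2, for every $M\ge1$ and $\delta\in(0,1)$ there is $\varepsilon_0>0$ with the following property. Suppose that (7) holds and

$$
U\ge(1+\delta)\,u_m .
$$

Suppose that $u$ is measured exactly and that the errors in $\hat s_n,\hat z_n,\hat\theta_n$ are at most $\varepsilon_0\varepsilon$. If initially

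$$
0\le u\le\varepsilon_0\sqrt\varepsilon,\qquad |s|+|z|+|\theta|+|\boldsymbol w|\le\varepsilon_0\varepsilon,\tag{21}
$$

then under (20), for all $t>0$,

$$
u>0,\qquad |s|<\varepsilon,\qquad |z|<\zeta,\qquad |\boldsymbol\nu|+|\theta|=O(\sqrt\varepsilon).
$$

*Proof.* Since $1/(1+\delta)\le1-4\gamma$, homogeneity and monotonicity give

$$
F\big(\bar v/U,\;\bar r/U,\;(1-4\gamma)\kappa_\varepsilon\big)\le(1-4\gamma)\zeta .
$$

Proposition 1 then gives

$$
F(V_c,R_c,\kappa_c)\le(1-2\gamma)\zeta,\qquad \gamma\Xi\le W_c\le2\Xi,\qquad (\Lambda-L)W_c\ge\gamma\zeta .\tag{22}
$$

The last inequality uses $LW_c\le F(V_c,R_c,\kappa_c)$. As $R_c<\kappa_c$, it also follows that $\bar v+\bar r=O(U\sqrt\varepsilon)$.

Choose a constant $C_1$ with $2\sqrt{a\varepsilon}+2\Xi\le(C_1-1)\sqrt\varepsilon$. Let $T$ be the first time at which $|s|=\varepsilon$, $|z|=\zeta$, or $|\boldsymbol\nu|+|\theta|=C_1\sqrt\varepsilon$. The estimates below hold on $[0,T)$.

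*1) Surge speed.* Here $f_u+d_u=o(1)$. By (20), the difference $u-\hat u$ increases at rate at least $\gamma a/2$ when it is below $\varepsilon U$. It decreases at least at that rate when it is above $3\varepsilon U$. Hence $0<u-\hat u=o(\sqrt\varepsilon)$ for $t>0$. A cycle lasts at most $2\lambda/U$, so over each cycle

$$
\int(u-\hat u)\,dt\le6\varepsilon\lambda+O\big(u(0)^2\big)=o(\varepsilon).\tag{23}
$$

Lemma 1(b) now applies, with the cycles as blocks.

*2) Along-track error.* A pulse lasts $O(\sqrt\varepsilon)$. The reference meanwhile advances by $o(\varepsilon)$, so the pulse ends within its cycle. By (14) and (23),

$$
s(t_{n+1})=s(t_n)-\hat s_n+o(\varepsilon)=o(\varepsilon),
$$

with no accumulation over $n$. Within a cycle, up to errors $o(\varepsilon)$, the variable $s$ falls to $-\lambda$, rises to $\lambda$ during the pulse, and returns to zero. Thus $|s|\le(1-\gamma)\varepsilon+o(\varepsilon)$.

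*3) Steering authority.* A pulse of area $A$ has peak $\sqrt{2(1-\gamma)aA}$, and $\int\hat u^2dt$ equals $2A/3$ times this peak. Here $A=2\lambda+o(\varepsilon)$. By (15) and (23), on each complete cycle,

$$
|\rho|=(1-\gamma+o(1))\,\kappa_\varepsilon\ge\kappa_c .
$$

*4) Cross-track error.* Put $\beta=\gamma\Xi/2$. By (15) and Proposition 1(a), $|q_1|\le V_c-\beta$ and $|q_2|\le R_c$.

Throughout cycle $n$, the variable $H$ differs from $\hat z_n+\Lambda\hat\theta_n$ by at most some $\iota=(1+\Lambda)\,o(\varepsilon)$. Choose $\iota>0$ to bound $|H(0)|$ as well. Then $\rho\operatorname{sgn}H\le-\kappa_c$ whenever $|H|>\iota$. Since $\Lambda=O(\zeta/\Xi)$, one has $\iota=o(\zeta)$.

For $L\ge0$, (22) gives $\mu\beta^2/(4W_c)\ge\gamma^3\zeta/64$. For $L<0$, Proposition 1(a) gives $\zeta=O(\beta)$. In either case $\iota$ is as small as Lemma 2 requires. Moreover, $|P(0)|=o(\varepsilon)<\mu W_c-\iota$. Lemma 2, applied with $(V_c,R_c,\kappa_c)$, yields

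$$
|z|\le(1-\gamma+o(1))\,\zeta,\qquad |\theta|\le2\Xi+o(\varepsilon).
$$

Finally, $|\boldsymbol\nu|\le2\sqrt{a\varepsilon}+o(\sqrt\varepsilon)$. All three quantities that define $T$ stay a positive distance below their limits, so $T=\infty$. $\square$

*Remark 2.* The law (20) does not use the azimuth angle to the target, whose sensitivity to noise is noted in [1]. It requires no measurement of $v$ or $r$, and no knowledge of the nonlinear terms in (1).

For sufficiently slow references, the initial set (21) can be reached from any pose.

*Proposition 2.* Fix $\varepsilon,\zeta$ as in Theorem 1, and let the vessel start at rest with given errors $(s,z,\theta)$. There is $U_1>0$, depending on these data, such that a finite sequence of pulses brings the vessel into (21), with $u>0$ for $t>0$, whenever $(1+\delta)u_m\le U\le u_{ld}\le U_1$ and $|d_u|\le U_1$.

*Proof.* First take zero disturbances and a stationary reference. Starting from rest, apply a small speed pulse with $\tau_r=cKu^2$, where $c\in[0,1]$, and then wait. By (4), the pose converges. Its total displacement in $SE(2)$ depends continuously on $c$.

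For $c=0$ the displacement is a forward translation. For $c=1$ its rotation angle is $gK\int u^2dt\,(1+O(\sup|\boldsymbol\nu|))$, which is nonzero. Hence some $c$ gives an angle that is an irrational multiple of $\pi$. The closed semigroup generated by these displacements contains all rotations about one point and all forward translations. It is therefore all of $SE(2)$.

Consequently, finitely many pulses with long finite waits make $|s|+|z|+|\theta|+|\boldsymbol w|<\varepsilon_0\varepsilon/2$. Execute them with the thrust law of (20), which keeps $0<u-\hat u\le3\varepsilon U$. All perturbations are $O(U_1)$ on this fixed time interval, so continuous dependence proves the claim. $\square$

## V. Necessity of the Threshold Speed

### A. Limit on the Steering Authority

The triangular pulses of Section IV are asymptotically the best way to produce flow past the rudder.

*Lemma 3.* In the setting of Lemma 1(b), with $\ell_*=\varepsilon^{3/4}$, every input satisfying (2) gives $|\rho|\le(1+o(1))\kappa_\varepsilon$.

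*Proof.* Let $u_*=\sqrt{\varepsilon_0\varepsilon}$. Where $u>u_*$, (5) and (7) give $\dot s=(1+o(1))u$. On each connected component of $\{u>u_*\}$ in a block, the vessel therefore travels a distance $A\le(2+o(1))\varepsilon$.

At most two components touch the ends of the block. They contribute $O(\varepsilon^{3/2})$ to $\int u^2dt$. Every other component begins and ends with $u=u_*$. Since $f_u+d_u=o(1)$, the thrust limits imply that, after a distance $x$ along such a component,

$$
u\le u_*+(1+o(1))\min\Big\{\sqrt{2a_+x},\ \sqrt{2a_-(A-x)}\Big\}.
$$

The minimum has integral $\frac23A\sqrt{2aA}$ over $[0,A]$. Hence, on that component,

$$
\int u^2dt=\int u\,dx\le\big(\tfrac43+o(1)\big)\sqrt{a\varepsilon}\;A .
$$

On the set $\{u\le u_*\}$ one has $u^2\le o(\sqrt\varepsilon)\,u$. Summing these contributions, and using $X=(1+o(1))\ell_*$ from (14), gives $gK\int u^2dt\le(1+o(1))\kappa_\varepsilon\ell_*$. $\square$

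### B. Worst-Case Disturbance

The worst disturbance first forces the vessel to head into the drift and then reverses.

*Lemma 4.* Let $V,R$ be real and $R<\kappa$. Consider blockwise linear solutions of (12). Suppose that on each block an opponent can impose any of the four sign patterns $\pm q_1\ge V$, $\pm q_2\ge R$. Suppose also that, whatever it chooses, $|\rho|\le\kappa$, $|Z|\le\zeta_c$ and $\Theta$ is bounded on $\sigma\ge0$. Then $F(V,R,\kappa)\le\zeta_c$.

*Proof.* Define $W$, $m$ and $Q$ by the formulas of Lemma 2 and its proof. If $W+m\le0$, then $F=0$. Otherwise

$$
2F=\frac{(W+m)^2}{2(\kappa-R)}+L_+(W+m).
$$

Take $0<h<(W+m)/2$.

The opponent first chooses the signs for which $P'\le\Theta-W$. Since $P$ is bounded, $\Theta\ge W-h$ at some block end.

From then on, the opponent imposes $q_1\ge V$ and $q_2\ge R$. This gives $Q'\ge\Theta+m$ and $\Theta'\ge-(\kappa-R)$. Since $Q$ is bounded, there is an interval on which $\Theta$ passes from $W-h$ to $-m+h$ with $\Theta+m>0$. On this interval,

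$$
Q+\frac{(\Theta+m)^2}{2(\kappa-R)}
$$

is nondecreasing. Therefore

$$
2\zeta_c\ge\Delta Z=\Delta Q-L_+\Delta\Theta\ge\frac{(W+m-h)^2-h^2}{2(\kappa-R)}+L_+(W+m-2h).
$$

Letting $h\to0$ completes the proof. $\square$

A controller is called *causal* if its inputs up to any time depend only on the initial state and on the disturbances and the reference up to that time. It may have memory and may know the model exactly.

*Theorem 2.* Under Assumptions 1 and 2, for every $M\ge1$ and $\delta\in(0,1)$ there is $\varepsilon_0>0$ with the following property. Suppose that (7) holds and

$$
U\le(1-\delta)\,u_m .
$$

For every initial state and every causal controller satisfying (2), there are admissible piecewise constant $d_v,d_r,\omega$, with $u_{ld}\equiv U$ and $d_u\equiv0$, such that the conditions

$$
u\ge0,\qquad |s|\le\varepsilon,\qquad |z|\le\zeta,\qquad |\boldsymbol\nu|+|\theta|\le c_0\tag{24}
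$$

do not hold together on any interval $[T,\infty)$.

*Proof.* By reducing $\bar v,\bar r_1,\bar r_2$ in proportion, one may assume that $U=(1-\delta)u_m$. Put $V=\bar v/U$ and $R=\bar r/U$. Both are $O(\sqrt\varepsilon)$ by Definition 1 and Proposition 1.

It suffices to show that every finite history has a piecewise constant continuation that violates (24) at least one time unit later. Such continuations can then be concatenated, and a finite escape of the solution also proves the theorem. Suppose instead that, after some history, (24) holds from a time $T$ onward for every such continuation.

*1) Velocities.* By (24), the function $\phi=u\cos\theta-v\sin\theta$ is uniformly Lipschitz in time. By (5), $\dot s=\phi+O(\sqrt\varepsilon)$. Integrating over $[t,t+\sqrt\varepsilon]$ and using $|s|\le\varepsilon$ gives $\phi=O(\sqrt\varepsilon)$. Hence

$$
u\le O(\sqrt\varepsilon)+|v|,\qquad u^2\le O(\varepsilon)+2c_0|\boldsymbol w| .
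$$

By (4) and the choice of $c_0$, after a finite wait $\boldsymbol w=O(\varepsilon)$ and $u=O(\sqrt\varepsilon)$. By Lemma 1(a), after a further wait $\boldsymbol w=o(\varepsilon)$. The waiting times can be chosen independently of the continuation.

*2) Heading.* Take any later interval with $\ell=1$, starting at $t_1$. Lemma 1(a) gives $X=O(1)$ and $\int(|\boldsymbol w|+|\omega|)\,dt=O(\sqrt\varepsilon)$. Thus $\theta$ varies by $O(\sqrt\varepsilon)$ on this interval. By (5), $X\ge1/2$ and

$$
\Delta z=X\sin\theta(t_1)+O(\sqrt\varepsilon).
$$

Since $|\Delta z|\le2M\sqrt\varepsilon$, it follows that $\theta(t_1)=O(\sqrt\varepsilon)$.

*3) Reduction.* Lemmas 1(b) and 3 now apply. There are $e=o(\varepsilon)$ and $\kappa=(1+o(1))\kappa_\varepsilon$, with $e>0$, such that $|Z|\le\zeta+e$ and $|\rho|\le\kappa$. By (15), extreme constant values of $v_0,r_0,\omega$ on a block impose any of the patterns

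$$
\pm q_1\ge V-e,\qquad \pm q_2\ge R-e .
$$

Since $\Theta$ stays bounded, $R-e\le\kappa$. Enlarge $\kappa$ by a factor $1+o(1)$ to make this inequality strict. Lemma 4 gives

$$
F(V-e,\;R-e,\;\kappa)\le\zeta+e .
$$

Apply (11) with $h=\max\{e/\Xi,\ e/(c_1\varepsilon)\}=o(1)$. By monotonicity,

$$
F\big(V,R,(1+o(1))\kappa_\varepsilon\big)\le(1+o(1))\,\zeta .
$$

By homogeneity and Definition 1, $(1+o(1))U\ge u_m$. For small $\varepsilon_0$ this contradicts $U=(1-\delta)u_m$. $\square$

### C. Effect of the Rudder Lift

*Corollary 1.* Let $\zeta=\varepsilon$, and fix the ratio $\bar r/\bar v$. As $\varepsilon\to0$, the threshold in Theorems 1 and 2 satisfies

$$
u_m\sim
\begin{cases}
L(\bar v+L\bar r)\,\varepsilon^{-1}, & L>0,\\[1mm]
\dfrac{\bar v}{\sqrt k}\,\varepsilon^{-3/4}, & L=0,\\[3mm]
\dfrac{2\bar v+|L|\bar r}{|L|\,k}\,\varepsilon^{-1/2}, & L<0 .
\end{cases}\tag{25}
$$

*Proof.* Put $(V,R)=(\bar v,\bar r)/u_m$, so that $F(V,R,\kappa_\varepsilon)=\varepsilon$. For $L>0$ one has $V+LR\le\varepsilon/L$, so the first term in (9) is $o(\varepsilon)$ and $L(V+LR)\sim\varepsilon$. For $L=0$ one has $V^2=\varepsilon(\kappa_\varepsilon-R)$ and $R=O(V)=o(\kappa_\varepsilon)$. For $L<0$ one has $V=|L|(\kappa_\varepsilon-R)/2+O(\varepsilon^{3/4})$. Solving each relation for $u_m$ gives (25). $\square$

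*Remark 3.* Varying the speed is essential. Suppose that a controller ultimately keeps $|\boldsymbol\nu|\le c_0$ and $gKu^2\le(1-\delta)\bar r$. Apply the constant disturbances $v_0=0$ and $r_0-\omega=\bar r$. By (4), ultimately $\boldsymbol w=O(\bar r)$. The variable $\tilde\Theta$ of (17) then satisfies $\dot{\tilde\Theta}\ge\delta\bar r-O(\bar r^{3/2})$, so for small $\bar r>0$ the heading is lost.

A controller that regulates $u$ to the reference speed therefore needs, to leading order, at least the speed

$$
u_s=\sqrt{\bar r/(gK)} .
$$

For fixed tolerances, $u_m$ is linear in $(\bar v,\bar r)$. Hence $u_m/u_s\to0$ as the disturbances are scaled down. In the same limit, $(1+\delta)u_m$ falls within the speed range of (7).

## VI. Numerical Studies

This section evaluates (10) for the vessel used in [1]. Its linear sway and yaw damping coefficients are $1.47\times10^5$ and $8.02\times10^6$ in SI units. The remaining data are illustrative choices.

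Take $K=4\times10^4$ kg and $a_\pm=1$ m/s², so that $k=4.70\times10^{-3}\ \mathrm{m}^{-3/2}$. A rudder 15 m astern gives $L=3.64$ m, and the same rudder 15 m ahead gives $L=-3.64$ m. The reference is straight. The disturbing sway force and yaw moment are bounded by 10 N and 100 N·m, so that $u_s=50$ mm/s.

**Table 1.** Threshold speed $u_m$ in mm/s.

| $\varepsilon$ (m) | $\zeta$ (m) | $L=3.64$ m | $L=0$ | $L=-3.64$ m |
|---|---|---|---|---|
| 0.25 | 0.50 | 7.1 | 6.0 | 5.9 |
| 0.04 | 0.04 | 30 | 20 | 18 |

In the first row, the threshold is at most about one seventh of $u_s$. The penalty for a stern rudder grows as the tolerances tighten, in agreement with (25). These entries are values of the leading-order formula and not simulation results. The proofs do not provide a numerical value of $\varepsilon_0$.

## VII. Conclusion

For small tolerances and slow references, the minimum tracking speed of a forward-moving, rudder-steered vessel is given by (10), with vanishing relative error. Thrust pulses combined with a sampled relay on the rudder attain this speed. No causal controller operating near rest and near the reference heading does better. In this regime the threshold is therefore a property of the vessel, its disturbances and the tolerances, and the sign of $L$ determines how fast it grows as the tolerances shrink.

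The analysis assumes reversible thrust and neglects the propeller slipstream over the rudder. Including the slipstream, and finding the exact threshold for tolerances comparable with the turning radius, remain open problems.

## References

[1] J.-H. Li, "PCT-based trajectory tracking for underactuated marine vessels," arXiv:2604.04537, 2026.

[2] K. Y. Pettersen and H. Nijmeijer, "Underactuated ship tracking control: theory and experiments," *Int. J. of Control*, vol. 74, pp. 1435–1446, 2001.

[3] K. D. Do, Z. P. Jiang, J. Pan, "Underactuated ship global tracking under relaxed conditions," *IEEE Transactions on Automatic Control*, vol. 47, pp. 1529–1536, 2002.

[4] B. Wang and A. Loría, "Leader-follower formation and tracking control of underactuated surface vessels," arXiv:2407.18844, 2024.

[5] A. P. Aguiar and J. P. Hespanha, "Trajectory-tracking and path-following of underactuated autonomous vehicles with parametric modeling uncertainty," *IEEE Transactions on Automatic Control*, vol. 52, pp. 1362–1379, 2007.

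[6] C. Paliotta, E. Lefeber, K. Y. Pettersen, J. Pinto, M. Costa, J. Sousa, "Trajectory tracking and path following for underactuated marine vehicles," *IEEE Transactions on Control Systems Technology*, vol. 27, pp. 1423–1437, 2019.

[7] S. Laghrouche, M. Harmouche, Y. Chitour, "Global tracking for an underactuated ships with bounded feedback controllers," arXiv:1303.5120, 2013.

[8] K. Y. Pettersen and M. Krstić, "Control of underactuated surface vessels—Part I: Stabilization in polar coordinates," arXiv:2611.28620, 2026.

[9] J. N. Newman, *Marine Hydrodynamics*. The MIT Press, 1977.

[10] J. M. Godhavn, "Nonlinear tracking of underactuated surface vessels," in *Proc. of the 35th IEEE Conference on Decision and Control*, 1996, pp. 975–980.

[11] L. Consolini and M. Tosques, "A minimum phase output in the exact tracking problem for the nonminimum phase underactuated surface ship," *IEEE Transactions on Automatic Control*, vol. 57, pp. 3174–3180, 2012.

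[12] A. P. Aguiar, J. P. Hespanha, P. V. Kokotović, "Performance limitations in reference tracking and path following for nonlinear systems," *Automatica*, vol. 44, pp. 598–610, 2008.

[13] R. W. Rowe, *The Shiphandler's Guide*. The Nautical Institute, London.

[14] S. M. Meerkov, "Principle of vibrational control: theory and applications," *IEEE Transactions on Automatic Control*, vol. 25, pp. 755–762, 1980.

[15] E. Fredriksen and K. Y. Pettersen, "Global κ-exponential way-point maneuvering of ships: Theory and experiments," *Automatica*, vol. 42, pp. 677–687, 2006.

[16] R. Isaacs, *Differential Games*. John Wiley & Sons, 1965.

[17] S. L. Herbert, M. Chen, S. Han, S. Bansal, J. F. Fisac, C. J. Tomlin, "FaSTrack: a modular framework for fast and guaranteed safe motion planning," in *Proc. of the 56th IEEE Conference on Decision and Control*, 2017.

[18] T. I. Fossen, *Handbook of Marine Craft Hydrodynamics and Motion Control*. John Wiley & Sons, 2011.
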